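\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\inner}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\KL}{KL}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Doubly exponential overshoot of mirror descent actor-critic]{Mirror descent actor-critic in the worst case: doubly exponential overshoot and the number of TD steps that prevents it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
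Zorba, \v{S}i\v{s}ka and Szpruch asked how many temporal difference (TD) steps per policy update keep mirror descent actor-critic stable in entropy regularised MDPs on Polish spaces.
We give a quantitative answer in their setting, with exact integrals and $N\ge4$ bounded features that realise every $Q^\pi_\tau$.
Fix the discount $\gamma$ and the product $\tau\lambda\in(0,1)$ of temperature and actor step size.
Let the critic step size be $h\le1/2$, and let the least eigenvalue $\lambda_\beta$ of the feature covariance be sufficiently small.
Let $\mathcal R$ be the largest factor, over MDPs, temperatures and initialisations, by which the critic and the entropy penalty can exceed the size of the data, and put
$M_c=\log(1/\lambda_\beta)/(2h(1-\gamma)\lambda_\beta)$.
With a constant number $M\le(1-\varepsilon)M_c$ of TD steps, for fixed $\varepsilon>0$, we prove that $\log\log\mathcal R=\Theta(N\log(1/\lambda_\beta))$.
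The iterates are thus bounded, but only by a constant that is doubly exponential in $N$.
The lower bound holds on a two-state MDP with zero cost whose transitions ignore the action.
With $M\ge4M_c$ steps, $\mathcal R=O(\lambda_\beta^{-1/2})$ and the values converge linearly without a concentrability assumption.
\end{abstract}

\maketitle

\section{Introduction}
An actor-critic method alternates between estimating the value of a policy and improving that policy.
In an entropy regularised Markov decision process (MDP) the two tasks feed each other in a particular way.
An inaccurate critic moves the policy away from the reference measure, the policy then pays a Kullback--Leibler (KL) penalty, and this penalty becomes part of the critic's next target.
On a general action space the penalty has no a priori bound, so the loop may amplify errors.

Zorba, \v{S}i\v{s}ka and Szpruch \cite{ZSS} analysed this loop for a mirror descent actor and a linear critic trained by temporal difference (TD) learning with step size $h$.
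Write $\gamma$ for the discount factor, $\lambda_\beta$ for the least eigenvalue of the feature covariance, and $\Gamma=(1-\gamma)(1-\sqrt\gamma)\lambda_\beta$.
With one TD step per policy update and small $h$, they bound the iterates when $32\gamma^2<\Gamma^2$ \cite[Theorem 3.4]{ZSS}.
For arbitrary $\gamma$ they assume realisability and take $\frac4{h\Gamma}\log(\mathrm{const}\cdot(n+1))$ TD steps before the $n$-th policy update \cite[Theorem 4.4]{ZSS}.
They ask for the least number of TD steps that ensures stability.

We show that the answer depends on what is asked of the bound.
Under realisability, one TD step gives a finite bound.
In the worst case, however, that bound is doubly exponential in the number of features, and it remains so until the number of TD steps has order $\log(1/\lambda_\beta)/(h(1-\gamma)\lambda_\beta)$.
A constant factor beyond this point, the bound is polynomial.
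These statements hold for small $\lambda_\beta$ when the discount and the product of temperature and actor step size are fixed.
So the growth in $n$ can be removed from the schedule of \cite{ZSS}, but its dependence on $h$ and $\lambda_\beta$ has the right order.

\subsection{Related works}
With exact or sufficiently accurate evaluation, regularised policy mirror descent converges linearly \cite{Cen,Lan}, and \cite{KLSSZ} develops the theory on Polish spaces.
The continuous-time actor-critic flow is studied in \cite{ZSSflow}.
For tabular MDPs a single Bellman update per policy update is enough.
This is proved in \cite{LLW} without regularisation.
Chen, Li, Sun and Wei \cite{CLSW} prove a linear rate in the regularised case, for any constant actor step size and fixed coordinate weights in the critic.
Labbi, Mangold, Tiapkin and Moulines \cite{Labbi} treat a tabular softmax actor with a fixed number of warm-started TD steps.
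Our lower bound shows that one-step guarantees with polynomial constants do not extend to the scheme of \cite{ZSS}, in which the critic is linear and its weights depend on the policy.

Classical divergence examples for linear TD learning use off-policy sampling \cite{Baird,TVR}.
With on-policy or suitably exploratory sampling, several linear methods are known to stay bounded \cite{Gordon,Meyn,LXZ}, although boundedness does not imply convergence \cite{MM}.
In our example the TD map of every policy is a contraction towards the true value function.
The growth comes from the KL penalty.
We know of no earlier lower bound on the stability constant of this scheme, or on the length of its inner loop.

\subsection{Contributions}
All results are for exact integrals and bounded, non-degenerate, realisable features.
The step sizes satisfy $h\le1/2$ and $0<\tau\lambda<1$, where $\tau$ is the temperature and $\lambda$ is the actor step size.
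\begin{itemize}
\item The main result, Theorem \ref{thm:lower}, is a two-state MDP with zero cost and $N\ge4$ features.
From a suitable initial point of size at most one, the critic grows to $\exp(p^{\lfloor N/2\rfloor})$, and the entropy penalty and optimality gap grow with it.
For fixed $\gamma$ and $\tau\lambda$, small $\lambda_\beta$, and a constant number of TD steps below the threshold, $p$ is a positive power of $1/\lambda_\beta$.
The temperature has to be small, but only polynomially so.
\item Theorem \ref{thm:upper} bounds the iterates by $\exp((192/((1-\gamma)\lambda_\beta^2))^{N+1})$ times the size of the data, for every schedule of TD steps.
In the regime above, the example is therefore extremal up to a constant factor in the double logarithm.
\item Theorem \ref{thm:many} gives a number of TD steps, independent of $n$, that yields a polynomial bound and linear convergence without concentrability.
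In the same regime it is within a factor of four of the threshold in the lower bound (Corollary \ref{cor:threshold}).
\end{itemize}

\subsection{Entropy regularised Markov Decision Processes}
Notation is collected in Appendix \ref{app:notation}.
Let $S$ and $A$ be Polish spaces, $P\in\mathcal P(S|S\times A)$ a transition kernel, $c\in B_b(S\times A)$ a cost and $\gamma\in(0,1)$.
Given $\mu\in\mathcal P(A)$ and $\tau>0$, a policy $\pi\in\mathcal P(A|S)$ has values
\[
V^\pi_\tau(s)=\mathbb E^\pi_s\sum_{n\ge0}\gamma^n\big(c(s_n,a_n)+\tau\KL(\pi|\mu)(s_n)\big),
\qquad Q^\pi_\tau=c+\gamma PV^\pi_\tau .
\]
For $F\in B_b(S\times A)$ define the soft minimum and the Gibbs policy by
\[
\mathcal VF(s)=-\tau\log\int_Ae^{-F(s,a)/\tau}\mu(da),\qquad
\pi_F(da|s)=e^{(\mathcal VF(s)-F(s,a))/\tau}\mu(da),
\]
and let $\Pi_\mu=\{\pi_F:F\in B_b(S\times A)\}$.
Every policy satisfies
\begin{equation}\label{eq:gibbs}
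\pi F+\tau\KL(\pi|\mu)=\mathcal VF+\tau\KL(\pi|\pi_F).
\end{equation}
The map $\mathcal V$ is concave and monotone, commutes with adding constants, and vanishes at $0$.
In particular it is $1$-Lipschitz in the supremum norm, and $\tau\KL(\pi_F|\mu)\le2\|F\|$.

If $\KL(\pi|\mu)$ is bounded, then $Q^\pi_\tau$ is the unique fixed point of the $\gamma$-contraction
\[
\mathrm T^\pi_\tau F=c+\gamma P\big(\pi F+\tau\KL(\pi|\mu)\big).
\]
We use the dynamic programming principle from \cite{KLSSZ}, restated in \cite[Theorem B.1]{ZSS}.
It says that the $\gamma$-contraction $\mathrm T_\tau F=c+\gamma P\mathcal VF$ has the optimal $Q^*_\tau$ as its fixed point, that $V^*_\tau=\mathcal VQ^*_\tau$, and that $\pi^*=\pi_{Q^*_\tau}$ is optimal.
Since $\mathrm T_\tau0=c$, we have $\|Q^*_\tau\|\le\|c\|/(1-\gamma)$.

\section{Mirror Descent and Temporal Difference}
The critic is $Q(s,a;\theta)=\inner{\theta}{\phi(s,a)}$ for a measurable map $\phi:S\times A\to\R^N$.
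Fix $\beta\in\mathcal P(S\times A)$ and let $d^\pi_\beta=(1-\gamma)\sum_{n\ge0}\gamma^n\beta(P^\pi)^n$.
The TD semi-gradient is
\[
g(\theta,\pi)=\int_{S\times A}\big(Q(\cdot;\theta)-\mathrm T^\pi_\tau Q(\cdot;\theta)\big)\,\phi\;\mathrm dd^\pi_\beta .
\]
The next three assumptions are those of \cite{ZSS}.

\begin{assumption}\label{as:eig}
The least eigenvalue $\lambda_\beta$ of $\Sigma_\beta=\int\phi\phi^\top\mathrm d\beta$ is positive.
\end{assumption}
\begin{assumption}\label{as:bdd}
The features satisfy $|\phi|\le1$ everywhere.
\end{assumption}
\begin{assumption}[$Q^\pi_\tau$-realisability]\label{as:real}
Each $\pi\in\Pi_\mu$ has a parameter $\theta_\pi$ with $Q^\pi_\tau=\inner{\theta_\pi}{\phi}$ everywhere.
\end{assumption}

Taking traces shows that $\lambda_\beta\le1/N$.
Throughout, the actor and critic step sizes $\lambda$ and $h$ satisfy
\[
\alpha:=\tau\lambda\in(0,1),\qquad 0<h\le\tfrac12,\qquad\text{and we write}\qquad\kappa:=h(1-\gamma)\lambda_\beta .
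\]
This range of $h$ contains the ranges used in \cite{ZSS}.
At each state, the mirror descent step minimises
\[
\int_A\Big(Q(s,a;\theta^{n+1})+\tau\log\frac{d\pi^n}{d\mu}(s,a)\Big)\nu(da)+\frac1\lambda\KL(\nu|\pi^n(\cdot|s))
\]
over $\nu\in\mathcal P(A)$.
By \eqref{eq:gibbs}, if $\pi^n=\pi_{F_n}$ then the minimiser is the Gibbs policy of $(1-\alpha)F_n+\alpha Q(\cdot;\theta^{n+1})$.
The double loop scheme of \cite{ZSS} is therefore Algorithm \ref{alg}, and their single loop scheme is the case $M(n)\equiv1$.

\begin{algorithm}[H]
\caption{}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\theta^0\in\R^N$, $\pi^0=\pi_{F_0}$ with $F_0\in B_b(S\times A)$, integers $M(n)\ge1$
\FOR{$n=0,1,2,\dots$}
\STATE obtain $\theta^{n+1}$ from $\theta^n$ by $M(n)$ applications of $\theta\mapsto\theta-h\,g(\theta,\pi^n)$
\STATE $F_{n+1}\gets(1-\alpha)F_n+\alpha Q(\cdot;\theta^{n+1})$ and $\pi^{n+1}\gets\pi_{F_{n+1}}$
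\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\mathrm K_n=\sup_s\KL(\pi^n|\mu)(s)$.
We say that the data have \emph{size at most} $D>0$ if $\max\{|\theta^0|,\|F_0\|,\|c\|\}\le D$.
Multiplying $\theta^0$, $F_0$, $c$ and $\tau$ by a common positive factor, with $\alpha$ fixed, multiplies $\theta^n$ and $\tau\mathrm K_n$ by that factor.
This leads to the following measure of stability.

\begin{definition}
The \emph{stability constant} $\mathcal R=\mathcal R(N,\lambda_\beta,\gamma,h,\alpha,M)$ is the least element of $[0,\infty]$ with the following property.
For every MDP, reference measure, temperature, $\phi$ and $\beta$ that satisfy Assumptions \ref{as:eig}--\ref{as:real} with the given parameters, and all data of size at most $D$, Algorithm \ref{alg} with $M(n)\equiv M$ satisfies
\[
\sup_{n\ge0}\big(|\theta^n|+\tau\mathrm K_n\big)\le\mathcal R\,D .
\]
\end{definition}

The proofs of \cite[Theorems 3.4 and 4.4]{ZSS} give bounds of this form.
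All our proofs use the fact that a TD step contracts when the policy is fixed.

\begin{lemma}\label{lem:contract}
Let Assumptions \ref{as:eig} and \ref{as:bdd} hold and let $\KL(\pi|\mu)$ be bounded.
Then $\theta\mapsto\theta-h\,g(\theta,\pi)$ is Lipschitz with constant $1-(1-h)(1-\gamma/2)\kappa\le1-\kappa/4$.
\end{lemma}
The proof is in Appendix \ref{app:technical}.

\section{Actor-critic with few TD steps}\label{sec:few}

\subsection{Overshoot}
For a constant number $M$ of TD steps put
\begin{equation}\label{eq:gain}
\chi=(1-\kappa)^M,\qquad r=2-\chi,\qquad
G=\frac{\gamma^{3/2}}{(1-\gamma)\sqrt{\lambda_\beta}}\cdot\frac{\alpha\chi}{\alpha+1-\chi}.
\end{equation}
In the example, $\chi$ is the fraction of the error in the critic's constant term that survives an inner loop.
The number $G$ measures the gain of the feedback through the KL penalty.

\begin{theorem}\label{thm:lower}
Let $N\ge4$, $0<\lambda_\beta\le1/N$, $\gamma,\alpha\in(0,1)$, $0<h\le1/2$ and $M\ge1$.
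Suppose that a real number $p\ge2$ satisfies
\begin{equation}\label{eq:hyp}
\min\{G,\ \gamma/\lambda_\beta\}\ge2^{42}p^4 .
\end{equation}
Then for every $0<\tau\le\kappa^6$ there are an MDP, features and an initial point with the following properties.
\begin{enumerate}
\item There are two states and finitely many actions, $\mu$ has full support, $c=0$, and $P(\cdot|s,a)$ is uniform for all $(s,a)$.
\item Assumptions \ref{as:eig}--\ref{as:real} hold with $\Sigma_\beta=\lambda_\beta I$, and the data have size at most $1$.
\item There is an integer $n_*$ with $r^{n_*}\ge4\exp(p^{\lfloor N/2\rfloor})$ such that Algorithm \ref{alg} with $M(n)\equiv M$ and $\lambda=\alpha/\tau$ satisfies, for all $0\le n\le n_*$ and both states $s$,
\[
|\theta^n|\ge\frac{r^n}4,\qquad
\tau\mathrm K_n\ge\frac{(1-\gamma)\sqrt{\lambda_\beta}}2\,r^n,\qquad
V^{\pi^n}_\tau(s)-V^*_\tau(s)\ge\frac{\sqrt{\lambda_\beta}}2\,r^n .
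\]
\end{enumerate}
In particular $\mathcal R\ge\exp(p^{\lfloor N/2\rfloor})$.
\end{theorem}
The proof is in Appendix \ref{app:lower}.
The numerical constants have not been optimised, and the result is asymptotic in nature.
Since $r<2$, we have $n_*\ge p^{\lfloor N/2\rfloor}$.
So the example also needs exponentially many policy updates before the optimality gap first drops below $\sqrt{\lambda_\beta}/2$.

The mechanism is as follows.
In this MDP the policy $\mu$ is optimal, and $Q^\pi_\tau$ is a constant proportional to the average KL penalty of $\pi$.
The critic learns this constant slowly, and meanwhile fits the shortfall with its other features.
As a side effect, one action of very small $\mu$-mass appears much better than the rest.
The actor selects it and pays a larger penalty, which renews the shortfall.
A single rare action cannot sustain the growth, because its penalty is fixed and soon becomes negligible.
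We therefore make the spurious part of the critic rotate, so that it keeps pointing to new and rarer actions.
The rotation follows a curve on a torus that takes exponentially long to return near its starting point.
Geometric growth for that length of time gives the double exponential.

For the single loop, Theorem \ref{thm:lower} limits how far the condition $32\gamma^2<\Gamma^2$ can be relaxed.

\begin{corollary}\label{cor:single}
There is a universal constant $C_0$ such that, if $M=1$, $4\le N\le1/\lambda_\beta$, $\alpha\ge\kappa$ and $\gamma^3\ge C_0\lambda_\beta$, then
\[
\log\log\mathcal R\ge\frac N{40}\log\frac{\gamma^3}{\lambda_\beta}.
\]
\end{corollary}
The proof is in Appendix \ref{app:single}.
The condition of \cite{ZSS} allows $\gamma$ of order $\lambda_\beta$.
Even with realisability added, no bound polynomial in $1/\lambda_\beta$ holds at $\gamma=\lambda_\beta^{\,t}$ for a fixed $t\in(0,1/3)$.
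Poor conditioning is not the cause, since the corollary applies to $\Sigma_\beta=I/N$ for fixed $\gamma$ and large $N$.

\begin{remark}
A moderate separation of timescales does not prevent the overshoot.
If $M=1$ and $\alpha=\kappa\lambda_\beta^{\,t}$ with $0\le t<1/2$, then $G\ge\frac14\gamma^{3/2}\lambda_\beta^{\,t-1/2}$, which is still large for small $\lambda_\beta$.
Theorem \ref{thm:lower} does not cover arbitrarily small $\alpha$.
\end{remark}

\begin{remark}
The reference measure in the example is very far from uniform.
Equivalently, one may take $A=[0,1]$ with Lebesgue measure and features that are constant on intervals of lengths $\mu(a)$.
Note that the estimate $\mathrm K_n\le\log|A|$ in the proof of \cite[Corollary 3.2]{ZSS} needs $\mu$ to be uniform.
In general it should read $\mathrm K_n\le\max_a\log(1/\mu(a))$, which leaves the qualitative statement of that corollary intact.
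\end{remark}

\subsection{Stability}
We next show that the growth in Theorem \ref{thm:lower} is essentially the largest possible.
The first step is that, with entropy regularisation, realisability forces the transitions to be linear in the features.
This fails without regularisation \cite{WGS}.

\begin{lemma}\label{lem:linear}
Let Assumptions \ref{as:eig}--\ref{as:real} hold and suppose that $\mu$ is not a Dirac mass.
Then $Pf$ lies in the span of the features for every $f\in B_b(S)$.
If $f\ge0$, then $\|Pf\|\le\lambda_\beta^{-1}\int Pf\,\mathrm d\beta$.
\end{lemma}
The proof is in Appendix \ref{app:linear}.
It follows that the KL term seen by the critic is controlled by a single concave function on $\R^N$.
Along a ray, that function can bend appreciably at only a bounded number of dyadic scales.
Covering the unit ball by finitely many rays gives a scale that the iterates cannot cross.

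\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:eig}--\ref{as:real} hold, let $0<h\le1/2$ and $0<\tau\lambda<1$, and let the data have size at most $D$.
For every schedule $M(n)\ge1$,
\[
\sup_{n\ge0}\big(|\theta^n|+\tau\mathrm K_n\big)\le D\exp\bigg(\Big(\frac{192}{(1-\gamma)\lambda_\beta^2}\Big)^{N+1}\bigg).
\]
\end{theorem}
The proof is in Appendix \ref{app:upper}.

\section{Actor-critic with many TD steps}\label{sec:many}

\subsection{Stability and convergence}
The gain in \eqref{eq:gain} is small once an inner loop reduces the critic's error by a factor well below $(1-\gamma)\sqrt{\lambda_\beta}$.
A slightly stronger reduction rules out the overshoot on every MDP.

\begin{theorem}\label{thm:many}
Let Assumptions \ref{as:eig}--\ref{as:real} hold, let $0<h\le1/2$ and $0<\tau\lambda<1$, and let the data have size at most $D$.
Suppose that for all $n$
\begin{equation}\label{eq:Mplus}
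M(n)\ge\frac1{(1-h)(1-\gamma/2)\kappa}\log\frac{24}{(1-\gamma)^2\sqrt{\lambda_\beta}} .
\end{equation}
Then for all $n\ge0$,
\[
|\theta^n|+\tau\mathrm K_n\le\frac{28D}{(1-\gamma)\sqrt{\lambda_\beta}},\qquad
\|V^{\pi^n}_\tau-V^*_\tau\|\le\frac{5D}{1-\gamma}\Big(1-\frac{\tau\lambda(1-\gamma)}2\Big)^n .
\]
\end{theorem}
The proof is in Appendix \ref{app:many}.
It adapts the supremum norm analysis of inexact natural policy gradient in \cite{Cen} to a warm-started critic.
For comparison, the linear rate in \cite[Theorem 4.6]{ZSS} uses a concentrability assumption and a number of TD steps that grows linearly in $n$.

\subsection{The minimal number of TD steps}
The three theorems together locate the transition.
Define
\[
M_c=\frac{\log(1/\lambda_\beta)}{2h(1-\gamma)\lambda_\beta}.
\]

\begin{corollary}\label{cor:threshold}
For all $\gamma,\alpha,\varepsilon\in(0,1)$ there is $\lambda_0>0$ such that the following holds whenever $\lambda_\beta\le\lambda_0$, $4\le N\le1/\lambda_\beta$ and $0<h\le1/2$.
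\begin{enumerate}
\item If $1\le M\le(1-\varepsilon)M_c$, then
\[
\frac\varepsilon{40}\,N\log\frac1{\lambda_\beta}\le\log\log\mathcal R\le3N\log\frac1{\lambda_\beta}.
\]
\item If $M\ge\dfrac{1+\varepsilon}{(1-h)(1-\gamma/2)}\,M_c$, then $\mathcal R\le\dfrac{28}{(1-\gamma)\sqrt{\lambda_\beta}}$.
\end{enumerate}
\end{corollary}
The proof is in Appendix \ref{app:threshold}.
Taking $\varepsilon=1-\gamma$ in the second part shows that $4M_c$ steps suffice.
As $h$ and $\varepsilon$ tend to zero, the ratio of the two thresholds tends to $2/(2-\gamma)<2$.

\section{Conclusion and future directions}
For fixed $\gamma$ and $\tau\lambda$, $N\ge4$ and small $\lambda_\beta$, the least constant number of TD steps that gives realisable mirror descent actor-critic a polynomial stability constant lies between $(1-o(1))M_c$ and $\lceil4M_c\rceil$.
With fewer steps the iterates are still bounded, but the best bound is doubly exponential in the number of features.

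Several questions remain.
We have not found the exact constant in front of $M_c$.
The example uses a specially chosen initial point and a very uneven reference measure, and we do not know whether the overshoot can occur from $\theta^0=0$ and $\pi^0=\mu$.
It also says nothing about the iterates after time $n_*$, or about arbitrarily small $\tau\lambda$.
Finally, for the single loop there is a gap between the discounts of order $\lambda_\beta$ covered by \cite{ZSS} and those of order $\lambda_\beta^{1/3}$ at which our example starts to apply.

\begin{thebibliography}{99}
\bibitem{Baird} L.~Baird. Residual algorithms: reinforcement learning with function approximation. In \emph{International Conference on Machine Learning}, 1995.
\bibitem{BRS} J.~Bhandari, D.~Russo, and R.~Singal. A finite time analysis of temporal difference learning with linear function approximation. In \emph{Conference on Learning Theory}, 2018.
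\bibitem{Cen} S.~Cen, C.~Cheng, Y.~Chen, Y.~Wei, and Y.~Chi. Fast global convergence of natural policy gradient methods with entropy regularization. \emph{Operations Research}, 70(4), 2022.
\bibitem{CLSW} Q.~Chen, W.~Li, Y.~Sun, and K.~Wei. Fast regularized policy mirror descent with one-step TD updates. arXiv:2609.39837, 2026.
\bibitem{Gordon} G.~J. Gordon. Reinforcement learning with function approximation converges to a region. In \emph{Advances in Neural Information Processing Systems}, 2000.
\bibitem{KLSSZ} B.~Kerimkulov, J.-M. Leahy, D.~\v{S}i\v{s}ka, L.~Szpruch, and Y.~Zhang. A Fisher--Rao gradient flow for entropy-regularised Markov decision processes in Polish spaces. arXiv:2310.02951, 2023.
\bibitem{Labbi} S.~Labbi, P.~Mangold, D.~Tiapkin, and E.~Moulines. Refined analysis of entropy-regularized actor-critic. arXiv:2605.24357, 2026.
\bibitem{Lan} G.~Lan. Policy mirror descent for reinforcement learning: linear convergence, new sampling complexity, and generalized problem classes. \emph{Mathematical Programming}, 198, 2023.
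\bibitem{LLW} J.~Liu, W.~Li, and K.~Wei. On the convergence of policy mirror descent with temporal difference evaluation. arXiv:2509.18822, 2025.
\bibitem{LO} R.~Liu and A.~Olshevsky. Temporal difference learning as gradient splitting. In \emph{International Conference on Machine Learning}, 2021.
\bibitem{LXZ} X.~Liu, Z.~Xie, and S.~Zhang. Linear $Q$-learning does not diverge in $L^2$: convergence rates to a bounded set. arXiv:2501.19254, 2025.
\bibitem{MM} P.~Mehta and S.~Meyn. Optimistic training and convergence of Q-learning -- extended version. arXiv:2602.06146, 2026.
\bibitem{Meyn} S.~Meyn. Stability of Q-learning through design and optimism. arXiv:2307.02632, 2023.
\bibitem{TVR} J.~N. Tsitsiklis and B.~Van~Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Transactions on Automatic Control}, 42(5), 1997.
\bibitem{WGS} G.~Weisz, A.~Gy\"orgy, and C.~Szepesv\'ari. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. arXiv:2310.07811, 2023.
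\bibitem{ZSSflow} D.~Zorba, D.~\v{S}i\v{s}ka, and L.~Szpruch. Convergence of an actor-critic gradient flow for entropy regularised MDPs in general spaces. arXiv:2510.14898, 2025.
\bibitem{ZSS} D.~Zorba, D.~\v{S}i\v{s}ka, and L.~Szpruch. Mirror descent actor-critic methods for entropy regularised MDPs in general spaces: stability and convergence. arXiv:2602.10838, 2026.
\end{thebibliography}

\appendix

\section{Notation}\label{app:notation}
We write $B_b(E)$ for the bounded Borel functions on $E$ and $\|\cdot\|$ for the supremum norm.
Probability measures and kernels are denoted by $\mathcal P(E)$ and $\mathcal P(E|E')$.
The Euclidean norm and the induced operator norm are both written $|\cdot|$, and $\preceq$ is the positive semidefinite order.
We regard $\mathbb C^m$ as $\R^{2m}$ with its real inner product.
For a policy $\pi$ we put
\[
Pf(s,a)=\int_Sf(s')P(ds'|s,a),\qquad \pi F(s)=\int_AF(s,a)\pi(da|s),
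\]
$P^\pi(ds',da'|s,a)=P(ds'|s,a)\pi(da'|s')$ and $\KL(\pi|\pi')(s)=\KL(\pi(\cdot|s)|\pi'(\cdot|s))$.
Symbols introduced in a proof are local to its subsection.

\section{Technical Details}\label{app:technical}
The following argument is a version, for discounted occupancy measures, of standard TD estimates \cite{TVR,BRS,LO}.

\begin{proof}[Proof of Lemma \ref{lem:contract}]
The map $g(\cdot,\pi)$ is affine. Let $\mathsf A$ be its linear part.
Fix $x\in\R^N$, draw $Z\sim d^\pi_\beta$ and $Z'\sim P^\pi(\cdot|Z)$, and put $f=\inner x{\phi(Z)}$ and $f'=\inner x{\phi(Z')}$.
Then $\mathsf Ax=\mathbb E[(f-\gamma f')\phi(Z)]$.
The identity $d^\pi_\beta=(1-\gamma)\beta+\gamma d^\pi_\beta P^\pi$ gives
$\mathbb Ef^2=(1-\gamma)\inner x{\Sigma_\beta x}+\gamma\mathbb Ef'^2$.
Hence
\[
\inner x{\mathsf Ax}=\frac\gamma2\mathbb E(f-f')^2+\frac{1-\gamma}2\big(\mathbb Ef^2+\inner x{\Sigma_\beta x}\big)\ge(1-\gamma)(1-\gamma/2)\lambda_\beta|x|^2
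\]
and
\[
|\mathsf Ax|^2\le\mathbb E(f-\gamma f')^2=2\inner x{\mathsf Ax}-\mathbb Ef^2+\gamma^2\mathbb Ef'^2\le2\inner x{\mathsf Ax}.
\]
Therefore $|x-h\mathsf Ax|^2\le|x|^2-2h(1-h)\inner x{\mathsf Ax}\le(1-2(1-h)(1-\gamma/2)\kappa)|x|^2$.
The claim follows from $\sqrt{1-2t}\le1-t$.
\end{proof}

The lower bound needs a curve with an exponentially long return time.

\begin{lemma}\label{lem:curve}
Let $m\ge1$, $0<\delta\le1/32$, $L=\delta(16\delta)^{-m}$ and $z=m^{-1/2}(1,\dots,1)\in\mathbb C^m$.
There are $\omega_1,\dots,\omega_m\in[1/2,1]$ such that $\Omega=\operatorname{diag}(\mathrm i\omega_1,\dots,\mathrm i\omega_m)$ satisfies
\[
|e^{t\Omega}z-z|\ge\delta\qquad\text{whenever }1\le|t|\le L .
\]
\end{lemma}
\begin{proof}
By symmetry we may assume $t>0$.
If $1\le t\le\pi$, then $\omega_lt\in[1/2,\pi]$, so the distance is at least $2\sin(1/4)>\delta$ for any choice of frequencies.

Now draw the $\omega_l$ independently and uniformly from $[1/2,1]$, and fix $t\ge\pi$.
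The law of $\omega_lt$ modulo $2\pi$ has density at most $\frac1{2\pi}+\frac2t<1$.
Put $X_l=|e^{\mathrm i\omega_lt}-1|$.
Since $|e^{\mathrm ix}-1|\ge2|x|/\pi$ on $[-\pi,\pi]$,
\[
\mathbb Ee^{-X_l^2/(4\delta^2)}\le\int_\R e^{-x^2/(\pi\delta)^2}dx=\pi^{3/2}\delta .
\]
We have $|e^{t\Omega}z-z|^2=\frac1m\sum_lX_l^2$, so Markov's inequality gives
\[
\mathbb P\big(|e^{t\Omega}z-z|\le2\delta\big)\le(e\pi^{3/2}\delta)^m<(16\delta)^m .
\]
The interval $[\pi,L]$ contains at most $L/\delta=(16\delta)^{-m}$ points $\pi+j\delta$ with $j\ge0$ an integer.
By a union bound, some choice of frequencies makes the distance larger than $2\delta$ at all of them.
The distance is $1$-Lipschitz in $t$, so it is at least $\delta$ on $[\pi,L]$.
\end{proof}

\section{Proofs of Section \ref{sec:few}}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Steps 1--5 construct an exact spiral that the critic follows under a prescribed sequence of deterministic policies.
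Step 6 defines the MDP, and Step 7 shows that Algorithm \ref{alg} stays close to the spiral.
Set
\[
\sigma=\lambda_\beta,\quad q=\sqrt\sigma,\quad m=\lfloor N/2\rfloor-1,\quad
\delta=\frac1{16p},\quad\vartheta=\frac{\delta^2}{16},\quad\epsilon=\sqrt{\frac{2\sigma}\gamma}.
\]
Since $2^{42}p^4=2^{18}\vartheta^{-2}$, the definition \eqref{eq:gain} and the hypothesis \eqref{eq:hyp} give
\begin{equation}\label{eq:small}
\vartheta\le2^{-14},\qquad q\le\epsilon\le\frac\vartheta{300},\qquad
\frac{2^{18}}{\vartheta^2}\le G\le\frac1{(1-\gamma)q},\qquad\kappa\le\sigma\le2^{-42},\qquad\max\{p,N\}\le\frac1\kappa .
\end{equation}
Take $z$, $\Omega$ and $L=\delta p^m$ from Lemma \ref{lem:curve}, and put $y=\Omega z$.
The map $\Omega$ is skew-symmetric with $|\Omega|\le1$.
Thus $\inner yz=0$, and $1/4\le|y|^2\le1$.
We identify $\R^{N-1}$ with $\R\times\mathbb C^m$.
If $N$ is odd there is one further coordinate.
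The rotation $U$ below fixes that coordinate, and the vectors constructed in Steps 2--5 vanish in it.

\medskip\noindent\emph{Step 1: the TD step.}
Let $S=\{1,2\}$, $c=0$, and let $P(\cdot|s,a)$ be uniform.
The features will have the form $\phi=(q,u)$ with $u:S\times A\to\R^{N-1}$, and $\beta$ will satisfy
\begin{equation}\label{eq:beta}
\int u\,\mathrm d\beta=0,\qquad\int uu^\top\mathrm d\beta=\sigma I .
\end{equation}
Then $\Sigma_\beta=\sigma I$.
For a policy $\pi$ put
\[
\nu_\pi(s,a)=\tfrac12\pi(a|s),\qquad \bar u_\pi=\int u\,\mathrm d\nu_\pi,\qquad
\bar k_\pi=\frac\tau2\sum_s\KL(\pi|\mu)(s),\qquad q_\pi=\frac{\gamma\bar k_\pi}{1-\gamma}.
\]
We have $Q^\pi_\tau\equiv q_\pi$, so Assumption \ref{as:real} holds with $\theta_\pi=(q_\pi/q,0)$.
Also $V^\pi_\tau\ge q_\pi$, $V^*_\tau=0$ and $d^\pi_\beta=(1-\gamma)\beta+\gamma\nu_\pi$.

Write $\theta=(b/q,v)$, so that $Q(\cdot;\theta)=b+\inner vu$.
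The TD error is $(1-\gamma)(b-q_\pi)+\inner v{u-\gamma\bar u_\pi}$.
Integrating it against $\phi\,\mathrm dd^\pi_\beta$ and using \eqref{eq:beta}, we find that one TD step maps $(b,v)$ to $(b',v')$, where
\begin{equation}\label{eq:td}
b'-q_\pi=(1-\kappa)(b-q_\pi),\qquad
v'=(1-\kappa)v-h\mathsf C_\pi v-h\gamma(1-\gamma)(b-q_\pi)\bar u_\pi
\end{equation}
and $\mathsf C_\pi=\gamma\int uu^\top\mathrm d\nu_\pi-\gamma^2\bar u_\pi\bar u_\pi^\top$.

\medskip\noindent\emph{Step 2: one inner loop.}
The vectors $e_-=(1,-z)$ and $e_+=(1,z+\vartheta y)$ are orthogonal, with $|e_-|^2=2$ and $2\le|e_+|^2\le2+\vartheta^2$.
In the plane $E$ that they span, define
\[
u_1=\tfrac12e_-,\qquad u_2=\epsilon(e_++2e_-),\qquad u_*=e_-+\ell e_+,\qquad\ell=\frac{\epsilon^{-1}-4}{|e_+|^2}.
\]
Then $|u_s|^2\le1/2$ and $\inner{u_*}{u_s}=1$ for $s=1,2$.
Consider a deterministic policy $\pi$ whose action at state $s$ has $u=u_s$, and write $\mathsf C=\mathsf C_\pi$.
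Then $\mathsf Cu_*=\gamma(1-\gamma)\bar u_\pi$.
So by \eqref{eq:td}, each TD step multiplies $v+(b-q_\pi)u_*$ by $(1-\kappa)I-h\mathsf C$.
With $\mathsf B=((1-\kappa)I-h\mathsf C)^M$, an inner loop therefore acts as
\begin{equation}\label{eq:loop}
b\mapsto q_\pi+\chi(b-q_\pi),\qquad v\mapsto\mathsf Bv+(q_\pi-b)(\chi I-\mathsf B)u_* .
\end{equation}

Jensen's inequality gives
\begin{equation}\label{eq:C}
\tfrac12\gamma(1-\gamma)(u_1u_1^\top+u_2u_2^\top)\preceq\mathsf C\preceq\tfrac12I .
\end{equation}
The Gram matrix of $u_1,u_2$ has determinant $\epsilon^2|e_+|^2/2\ge\epsilon^2$ and trace at most $1$, so its eigenvalues are at least $\epsilon^2$.
Hence $h\mathsf C\succeq\kappa I$ on $E$.
As $1-2\kappa\le(1-\kappa)^2$, the eigenvalues of $\mathsf B$ on $E$ lie in $[0,\chi^2]$.
On $E^\perp$ we have $\mathsf B=\chi I$.

The function $t\mapsto(\chi-t)/(r-t)$ decreases on $[0,\chi^2]$ from $\chi/r$ to $\chi/(2+\chi)$.
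So the symmetric matrix $\Psi=(rI-\mathsf B)^{-1}(\chi I-\mathsf B)$ has its eigenvalues on $E$ in $[\chi/3,\chi]$.
Write $x=\Psi u_*=x_-e_-+x_+e_+$.
Since $\Psi$ commutes with $\mathsf C$,
\[
\inner x{\mathsf Cx}\le\chi^2\inner{u_*}{\mathsf Cu_*}=\chi^2\gamma(1-\gamma).
\]
By \eqref{eq:C}, it follows that $|x_-|=|\inner x{u_1}|\le\sqrt2\chi$.
Next,
\[
\tfrac13\chi|u_*|^2\le\inner x{u_*}=2x_-+\ell|e_+|^2x_+\le\chi|u_*|^2,\qquad|u_*|^2=2+\ell^2|e_+|^2 .
\]
Dividing by $\ell|e_+|^2\ge5$ gives $\chi(\ell/3-1)\le x_+\le\chi(\ell+1)$.
By \eqref{eq:small} we have $0.49\le\epsilon\ell\le0.5$ and $\epsilon<10^{-6}$, and so
\begin{equation}\label{eq:x}
\frac\chi{7\epsilon}\le x_+\le\frac{0.6\,\chi}\epsilon,\qquad|x-x_+e_+|\le2\chi\le14\epsilon x_+,\qquad|x|\le1.5\,x_+ .
\end{equation}

\medskip\noindent\emph{Step 3: the spiral.}
Let $\zeta\in[0,\vartheta/100]$ be a parameter, to be fixed in Step 4.
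Put $t_0=\zeta\log r$, and let $U$ be the rotation that acts as the identity on $\R$ and as $e^{t_0\Omega}$ on $\mathbb C^m$.
Then $|U-I|\le t_0\le\zeta(r-1)$.
From now on $v$ and $w$ denote the solutions of
\begin{equation}\label{eq:wave}
rUv=\mathsf Bv+\frac q2(\chi I-\mathsf B)u_*,\qquad rUw=(1-\alpha)w+\alpha rUv .
\end{equation}
They exist, are unique, and depend continuously on $\zeta$, because $|\mathsf B|\le\chi<r$ and $1-\alpha<r$.

The first equation gives $v-\frac q2x=\frac q2(rU-\mathsf B)^{-1}r(I-U)x$.
Since $r-\chi=2(r-1)$ and $r\le2$,
\[
\Big|v-\frac q2x\Big|\le\frac q2\,\zeta|x| .
\]
Put $H=\alpha r/(r-1+\alpha)\le1$.
The second equation gives $|w|\le H|v|$ and
\[
|w-Hv|=\frac{1-\alpha}{r-1+\alpha}\,|(U^{-1}-I)w|\le\zeta H|v| .
\]
Let $C=\frac q2Hx_+$, which does not depend on $\zeta$.
Combining these estimates with \eqref{eq:small} and \eqref{eq:x}, we get
\begin{equation}\label{eq:w}
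|w/C-e_+|\le14\epsilon+4\zeta\le\frac\vartheta{10},\qquad|w|\le|v|\le0.45(1+\zeta)\frac q\epsilon\le\frac12 .
\end{equation}
Moreover $\gamma H\chi/((1-\gamma)\epsilon)=rG/\sqrt2$, so \eqref{eq:x} yields
\begin{equation}\label{eq:CG}
\frac G{20}\le\frac{\gamma C}{(1-\gamma)q}\le\frac G2 .
\end{equation}

\medskip\noindent\emph{Step 4: matching the KL penalty to the spiral.}
Write $u_s=u_s^\circ-f_s\,(0,\xi_s)$, where
\[
u_1^\circ=(\tfrac12,0),\quad f_1=\tfrac12,\quad\xi_1=z,\qquad
u_2^\circ=(3\epsilon,0),\quad f_2=\epsilon,\quad\xi_2=z-\vartheta y .
\]
Let $\tilde z$ be the $\mathbb C^m$ component of $w/C$.
By \eqref{eq:w}, $|\tilde z-z-\vartheta y|\le\vartheta/10$.
Define
\[
J_s(t)=\langle\tilde z,e^{t\Omega}\xi_s\rangle,\qquad
J(t)=\langle z,e^{t\Omega}z\rangle=\frac1m\sum_l\cos(\omega_lt)=1-\frac12|e^{t\Omega}z-z|^2 .
\]
Since $|\tilde z-z||\xi_s|+|\xi_s-z|\le3\vartheta$ and $|\Omega|\le1$,
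\begin{equation}\label{eq:J}
|J_s(t)-J(t)|\le3\vartheta,\qquad|J_s''(t)-J''(t)|\le3\vartheta\qquad(t\in\R).
\end{equation}
Skew-symmetry gives $\inner{z+\vartheta y}{\Omega\xi_s}=s\vartheta|y|^2$ for $s=1,2$.
This differs from $J_s'(0)$ by at most $\vartheta|\xi_s|/10$, so
\begin{equation}\label{eq:Jprime}
\vartheta/8\le J_s'(0)\le3\vartheta .
\end{equation}
Now put
\[
k_s=\zeta Cf_sJ_s'(0),\qquad\Lambda(\zeta)=\frac{\gamma(k_1+k_2)}{2(1-\gamma)q}.
\]
By \eqref{eq:Jprime}, $\sum_sf_sJ_s'(0)$ lies in $[\vartheta/16,2\vartheta]$.
So \eqref{eq:CG} gives
\[
\zeta\vartheta G/640\le\Lambda(\zeta)\le\zeta\vartheta G/2 .
\]
The function $\Lambda$ is continuous, with $\Lambda(0)=0$ and $\Lambda(\vartheta/100)\ge2^{18}/64000>1$.
We fix $\zeta$ with $\Lambda(\zeta)=1$.
Then
\begin{equation}\label{eq:match}
\frac\gamma{1-\gamma}\cdot\frac{k_1+k_2}2=q,\qquad\zeta\ge\frac2{\vartheta G}.
\end{equation}
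Since $\log r\ge(r-1)/2\ge\kappa/2$, we have $t_0\ge\kappa/(\vartheta G)$.
Together with \eqref{eq:small} and \eqref{eq:CG}, this gives
\begin{equation}\label{eq:margin}
t_0\ge\kappa^2,\qquad
\frac{C\epsilon t_0^2}{16}\ge\frac{(1-\gamma)\sigma\kappa^2}{320\,\vartheta^2G}\ge(1-\gamma)^2\sigma^{3/2}\kappa^2\ge\kappa^4 .
\end{equation}
As $t_0\le\zeta\le\vartheta$, we also have $k_s\ge C\epsilon\zeta\vartheta/8\ge\kappa^4$.

\medskip\noindent\emph{Step 5: the actor's preference.}
Let $\Phi_s(t)=-J_s(t)+\zeta J_s'(0)e^{t/\zeta}$.
For every integer $j$,
\[
\inner w{U^ju_s}+k_sr^j=\inner w{u_s^\circ}+Cf_s\Phi_s(jt_0).
\]
By construction $\Phi_s'(0)=0$.
For $|t|\le1$, \eqref{eq:J} gives $\Phi_s''(t)\ge\frac14\cos1-3\vartheta\ge\frac18$, and hence $\Phi_s(t)\ge\Phi_s(0)+t^2/16$.
For $1\le|t|\le L$, Lemma \ref{lem:curve} and \eqref{eq:J} give
\[
\Phi_s(t)\ge-1+\delta^2/2-3\vartheta=-1+5\vartheta,\qquad\text{whereas}\qquad\Phi_s(0)\le-1+4\vartheta .
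\]
Using $\vartheta\ge t_0^2/16$, $f_s\ge\epsilon$ and \eqref{eq:margin}, we conclude that
\begin{align}
\inner w{U^ju_s}+k_sr^j&\ge\inner w{u_s}+k_s+\kappa^4\qquad(0<|j|\le L/t_0),\label{eq:pref1}\\
\inner w{u_s^\circ}&\ge\inner w{u_s}+k_s+\kappa^4 .\label{eq:pref2}
\end{align}

\medskip\noindent\emph{Step 6: the MDP.}
Let $n_*=\lfloor L/t_0\rfloor$.
Then
\[
n_*\log r\ge L/\zeta-\log2\ge25600\,p^{m+1}-\log2,
\]
so $r^{n_*}\ge4\exp(p^{\lfloor N/2\rfloor})$.
The action set consists of
\begin{itemize}
\item the actions $a_{s,j}$, for $s=1,2$ and $0\le j\le n_*$, with $k(a_{s,j})=k_sr^j$;
\item the probe actions $a_i^\pm$, for $1\le i\le N-1$, with $k(a_i^\pm)=(2+k_1+k_2)r^{n_*}$;
\item a default action $a^\circ$.
\end{itemize}
Let $\mathbf e_i$ be the standard basis of $\R^{N-1}$, and set
\[
u(s,a_{s,j})=U^ju_s,\qquad u(s,a_i^\pm)=\pm\sqrt{(N-1)\sigma}\,\mathbf e_i,\qquad u(s,a)=u_s^\circ\ \text{ for all other }a .
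\]
Then $|\phi|\le1$, because $N\sigma\le1$ and $|u_s^\circ|^2\le|u_s|^2\le1/2$.
Let $\beta$ be uniform on the pairs $(s,a_i^\pm)$, so that \eqref{eq:beta} holds.

By \eqref{eq:small} and \eqref{eq:margin}, $n_*\le\kappa^{-m-2}\le\kappa^{-(N-1)}$.
Thus $|A|=2n_*+2N+1\le\kappa^{-N}\le\kappa^{-1/\kappa}$.
Since $\tau\le\kappa^6$, for all $t\ge1$ we have
\begin{equation}\label{eq:tail}
|A|\,t\,e^{-\kappa^4t/(2\tau)}\le\kappa^{-1/\kappa}e^{-1/(2\kappa^2)}\le\kappa^6 .
\end{equation}
Define $\mu(a)=e^{-k(a)/\tau}$ for $a\ne a^\circ$.
These actions have $k(a)\ge\kappa^4$, so their total mass is below $1$ by \eqref{eq:tail}.
Give $a^\circ$ the remaining mass, and put $k(a^\circ)=-\tau\log\mu(a^\circ)\ge0$.

For $0\le n\le n_*$ define
\[
\hat\theta^n=r^n(\tfrac12,U^nv),\qquad\hat w_n=r^nU^nw,
\]
and let $\hat\pi^n$ be the deterministic policy that plays $a_{s,n}$ at state $s$.
We start the algorithm from $\theta^0=\hat\theta^0$ and $F_0=\inner wu$.
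By \eqref{eq:w}, the data have size at most $1$.
This establishes parts (1) and (2) of the theorem.

We have $\tau\KL(\hat\pi^n|\mu)(s)=k_sr^n$, so $q_{\hat\pi^n}=qr^n$ by \eqref{eq:match}.
By \eqref{eq:loop} and \eqref{eq:wave}, an inner loop under $\hat\pi^0$ maps $(b,v)=(q/2,v)$ to $(rq/2,rUv)$.
Applying $r^nU^n$ to this calculation shows that, for $n<n_*$,
\begin{equation}\label{eq:nominal}
\text{$M$ TD steps under $\hat\pi^n$ map $\hat\theta^n$ to $\hat\theta^{n+1}$,}\qquad
\hat w_{n+1}=(1-\alpha)\hat w_n+\alpha r^{n+1}U^{n+1}v .
\end{equation}
These TD steps have the fixed point $(r^n,0)$, which is within $r^n$ of $\hat\theta^n$.
By Lemma \ref{lem:contract}, all their iterates have norm at most $2r^n$.

Finally, for $0\le n\le n_*$ and every $a\ne a_{s,n}$,
\begin{equation}\label{eq:gap}
\inner{\hat w_n}{u(s,a)}+k(a)\ge\inner{\hat w_n}{u(s,a_{s,n})}+k(a_{s,n})+\kappa^4r^n .
\end{equation}
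For $a=a_{s,j}$ this is \eqref{eq:pref1} with index $j-n$, multiplied by $r^n$.
For a probe action it follows from $|\hat w_n|\le r^n/2$ and the choice of $k(a_i^\pm)$.
For all other actions it follows from \eqref{eq:pref2}, $Uu_s^\circ=u_s^\circ$ and $k(a)\ge0$.

\medskip\noindent\emph{Step 7: the algorithm follows the spiral.}
Write $\theta^n=(b_n/q,v_n)$ for the iterates of Algorithm \ref{alg}.
Adding a constant to $F$ does not change $\pi_F$.
Hence
\begin{equation}\label{eq:policy}
\pi^n(a|s)\propto\exp\big(-(\inner{w_n}{u(s,a)}+k(a))/\tau\big),\qquad w_0=w,\quad w_{n+1}=(1-\alpha)w_n+\alpha v_{n+1}.
\end{equation}
We prove by induction that, for $0\le n\le n_*$,
\begin{equation}\label{eq:shadow}
|\theta^n-\hat\theta^n|\le\kappa^4/4,\qquad|w_n-\hat w_n|\le\kappa^4/4 .
\end{equation}
Both differences vanish at $n=0$.
Suppose that \eqref{eq:shadow} holds at some $n\le n_*$.
Then $|w_n|\le r^n$, and \eqref{eq:gap} holds for $w_n$ with gap $\kappa^4r^n/2$.
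By \eqref{eq:tail},
\[
\sum_{a\ne a_{s,n}}\frac{\pi^n(a|s)}{\pi^n(a_{s,n}|s)}\le\eta:=\kappa^6r^{-n}.
\]
In particular $1-\pi^n(a_{s,n}|s)\le\eta$ and $-\log\pi^n(a_{s,n}|s)\le\eta$.
By \eqref{eq:policy}, the quantity $\tau\log\pi^n(a|s)+k(a)+\inner{w_n}{u(s,a)}$ does not depend on $a$.
Averaging it over $\pi^n(\cdot|s)$ gives
\[
\tau\KL(\pi^n|\mu)(s)=k_sr^n+\tau\log\pi^n(a_{s,n}|s)+\inner{w_n}{u(s,a_{s,n})-\pi^nu(s)} .
\]
Therefore
\begin{equation}\label{eq:klerr}
|\bar k_{\pi^n}-\bar k_{\hat\pi^n}|\le\tau\eta+2r^n\eta\le3\kappa^6 .
\end{equation}

Let $|\theta|\le2r^n$.
The TD error under a policy $\pi$ is $\inner\theta\phi-\gamma\int\inner\theta\phi\mathrm d\nu_\pi-\gamma\bar k_\pi$.
Under $\hat\pi^n$ it is bounded in absolute value by $5r^n$.
Replacing $\hat\pi^n$ by $\pi^n$ changes $\nu_\pi$ and $d^\pi_\beta$ by at most $2\eta$ in $\ell^1$.
So it changes the TD error by at most $4r^n\eta+3\kappa^6=7\kappa^6$, and
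\[
|g(\theta,\pi^n)-g(\theta,\hat\pi^n)|\le7\kappa^6+10r^n\eta=17\kappa^6 .
\]
If $n<n_*$, compare the inner loop of the algorithm with the one in \eqref{eq:nominal}.
By Lemma \ref{lem:contract}, a distance of at most $\kappa^4/4$ between their iterates becomes, after one TD step, at most
\[
(1-\kappa/4)\kappa^4/4+17h\kappa^6\le\kappa^4/4 .
\]
This gives the first bound in \eqref{eq:shadow} at $n+1$.
The second follows from \eqref{eq:nominal} and \eqref{eq:policy} by convexity, which completes the induction.

For $n\le n_*$, \eqref{eq:shadow} gives $|\theta^n|\ge r^n/2-\kappa^4/4\ge r^n/4$.
By \eqref{eq:klerr},
\[
\bar k_{\pi^n}\ge\frac{1-\gamma}\gamma qr^n-3\kappa^6\ge\frac{1-\gamma}{2\gamma}qr^n .
\]
Since $\tau\mathrm K_n\ge\bar k_{\pi^n}$ and $V^{\pi^n}_\tau-V^*_\tau\ge\gamma\bar k_{\pi^n}/(1-\gamma)$, part (3) follows.
\qed

\subsection{Proof of Corollary \ref{cor:single}}\label{app:single}
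Let $C_0=2^{176}$ and $X=\gamma^3/\lambda_\beta\ge C_0$.
Since $\chi=1-\kappa\ge1/2$ and $\alpha\ge\kappa$, we have $G\ge\sqrt X/4\ge2^{42}X^{1/4}$.
Also $\gamma/\lambda_\beta\ge X$.
So \eqref{eq:hyp} holds with $p=X^{1/16}$.
The claim follows from Theorem \ref{thm:lower}, because $\lfloor N/2\rfloor\ge2N/5$ for $N\ge4$.
\qed

\subsection{Proof of Lemma \ref{lem:linear}}\label{app:linear}
Choose a Borel set $E\subset A$ with $0<\mu(E)<1$.
By scaling we may assume $\|f\|\le(1-\gamma)/2$.
For $t\in(0,1]$ put
\[
V=V^*_\tau+t(1+f),\qquad F=c+\gamma PV=Q^*_\tau+\gamma t(1+Pf),\qquad\psi=V-\mathcal VF .
\]
The function $\mathcal VF-V^*_\tau$ takes values in $[0,\gamma t(1+\|f\|)]$, so $0\le\psi\le2t$.

For $x\in[0,1]$ let $\pi^x=\pi_{F-\tau x\mathbf 1_E}$.
Differentiating in $x$ shows that
\[
\KL(\pi^x|\pi_F)(s)=\int_0^xy\,\pi^y(E|s)\big(1-\pi^y(E|s)\big)\,dy .
\]
Since $\|F\|\le\|Q^*_\tau\|+2$, the product $\pi^y(E|s)(1-\pi^y(E|s))$ is at least some $\epsilon_0>0$ that does not depend on $s$, $y$ or $t$.
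Fix $t\le\min\{1,\tau\epsilon_0/4\}$.
For each $s$ there is then a unique $x(s)\in[0,1]$ with $\tau\KL(\pi^{x(s)}|\pi_F)(s)=\psi(s)$.
The function $x(\cdot)$ is measurable, because $x(s)\le y$ holds exactly when $\tau\KL(\pi^y|\pi_F)(s)\ge\psi(s)$.
So $\pi(\cdot|s)=\pi^{x(s)}(\cdot|s)$ defines a policy in $\Pi_\mu$.

By \eqref{eq:gibbs}, $\pi F+\tau\KL(\pi|\mu)=V$.
Thus $\mathrm T^\pi_\tau F=F$, that is, $Q^\pi_\tau=F$.
Assumption \ref{as:real}, applied to $\pi$ and $\pi^*$, shows that $1+Pf$ lies in the span of the features.
The case $f=0$ shows that the constant $1$ does too.
Hence so does $Pf$.

Finally let $f\ge0$ be bounded, and write $Pf=\inner\theta\phi$.
Then $0\le Pf\le|\theta|$ and
\[
\lambda_\beta|\theta|^2\le\int(Pf)^2\,\mathrm d\beta\le|\theta|\int Pf\,\mathrm d\beta,
\]
which gives the second claim.
\qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
We have $F_n=(1-\alpha)^nF_0+\inner{w_n}\phi$, where $w_0=0$ and $w_{n+1}=(1-\alpha)w_n+\alpha\theta^{n+1}$.
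For $w\in\R^N$ define
\[
W(w)=\int P\big(\mathcal V\inner w\phi\big)\,\mathrm d\beta,\qquad\Delta(w)=2W(w)-W(2w).
\]
The function $W$ is concave and $1$-Lipschitz, with $W(0)=0$.
Hence $\Delta$ is non-negative and $4$-Lipschitz.

For any $F$, \eqref{eq:gibbs} gives $\mathcal V(2F)\le2\pi_FF+\tau\KL(\pi_F|\mu)=2\mathcal VF-\tau\KL(\pi_F|\mu)$.
Taking $F=F_n$, we obtain
\[
\tau\KL(\pi^n|\mu)\le2\mathcal V\inner{w_n}\phi-\mathcal V\inner{2w_n}\phi+4D .
\]
By Lemma \ref{lem:linear} and $\lambda_\beta\le1$,
\begin{equation}\label{eq:force}
|g(0,\pi^n)|\le\|c\|+\tau\|P\KL(\pi^n|\mu)\|\le\frac{\Delta(w_n)+5D}{\lambda_\beta}.
\end{equation}
If $\mu$ is a Dirac mass, then the KL term vanishes and \eqref{eq:force} holds as well.

We now find a scale at which $\Delta$ is small.
Let $\delta=(1-\gamma)\lambda_\beta^2/8$ and $R_j=5\cdot2^jD/\delta$ for $j\ge0$.
For $|x|\le1$ the following series has non-negative terms and telescopes:
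\[
\sum_{j\ge0}\frac{\Delta(R_jx)}{R_j}=2\sum_{j\ge0}\Big(\frac{W(R_jx)}{R_j}-\frac{W(R_{j+1}x)}{R_{j+1}}\Big)\le4 .
\]
So for each such $x$, at most $8/\delta$ indices $j$ satisfy $\Delta(R_jx)>\delta R_j/2$.
The unit ball contains a $(\delta/8)$-net with at most $(24/\delta)^N$ points.
Hence there is an index $j\le\frac13(24/\delta)^{N+1}$ such that $\Delta(R_jx)\le\delta R_j/2$ at every point of the net.
Put $R=R_j$.
The Lipschitz bound gives $\Delta(w)\le\delta R$ for all $|w|\le R$.

Suppose that $|w_n|\le R$ and $|\theta|\le R$.
Then \eqref{eq:force} and $5D\le\delta R$ give $h|g(0,\pi^n)|\le2h\delta R/\lambda_\beta=\kappa R/4$.
By Lemma \ref{lem:contract},
\[
|\theta-h\,g(\theta,\pi^n)|\le(1-\kappa/4)R+\kappa R/4=R .
\]
Since $w_{n+1}$ is a convex combination of $w_n$ and $\theta^{n+1}$, induction shows that $|\theta^n|\le R$ and $|w_n|\le R$ for all $n$.
Finally $\tau\mathrm K_n\le2\|F_n\|\le2(D+R)$, and so
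\[
|\theta^n|+\tau\mathrm K_n\le4R=20\cdot2^jD/\delta\le D\exp\big((24/\delta)^{N+1}\big).
\]
This is the stated bound.
\qed

\section{Proofs of Section \ref{sec:many}}

\subsection{Proof of Theorem \ref{thm:many}}\label{app:many}
Define
\[
X_n=\|F_n-Q^*_\tau\|,\quad Y_n=\|(\mathrm T_\tau F_n-F_n)^+\|,\quad
\mathcal L_n=X_n+\frac{Y_n}{1-\gamma},\quad e_n=|\theta^{n+1}-\theta_{\pi^n}| .
\]
By \eqref{eq:gibbs}, $\mathrm T_\tau F\le\mathrm T^\pi_\tau F$, with equality when $\pi=\pi_F$.
Hence
\[
Q^{\pi^n}_\tau-F_n=\sum_{j\ge0}(\gamma P^{\pi^n})^j(\mathrm T_\tau F_n-F_n)\le\frac{Y_n}{1-\gamma}.
\]
Also $V^{\pi^n}_\tau=\pi^n(Q^{\pi^n}_\tau-F_n)+\mathcal VF_n$ and $\mathcal VF_n\le V^*_\tau+X_n$.
It follows that
\begin{equation}\label{eq:value}
0\le V^{\pi^n}_\tau-V^*_\tau\le\mathcal L_n,\qquad
\|Q^{\pi^n}_\tau-Q^*_\tau\|\le\gamma\mathcal L_n,\qquad
|\theta_{\pi^n}-\theta_{\pi^*}|\le\mathcal L_n/\sqrt{\lambda_\beta}.
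\end{equation}

Write $Q_{n+1}=Q(\cdot;\theta^{n+1})$, so that $\|Q_{n+1}-Q^{\pi^n}_\tau\|\le e_n$.
The actor update gives $X_{n+1}\le(1-\alpha)X_n+\alpha(\gamma\mathcal L_n+e_n)$.
Since $\mathrm T^{\pi^n}_\tau$ is affine,
\[
\mathrm T_\tau F_{n+1}-F_{n+1}\le\mathrm T^{\pi^n}_\tau F_{n+1}-F_{n+1}
=(1-\alpha)(\mathrm T_\tau F_n-F_n)+\alpha(\mathrm T^{\pi^n}_\tau Q_{n+1}-Q_{n+1}).
\]
Thus $Y_{n+1}\le(1-\alpha)Y_n+2\alpha e_n$.
Adding the two recursions, we get
\begin{equation}\label{eq:lyap}
\mathcal L_{n+1}\le(1-\alpha(1-\gamma))\mathcal L_n+\frac{3\alpha}{1-\gamma}e_n .
\end{equation}
The parameter $\theta_{\pi^n}$ is a zero of $g(\cdot,\pi^n)$.
So Lemma \ref{lem:contract} and \eqref{eq:Mplus} give
\begin{equation}\label{eq:inner}
e_n\le\frac{(1-\gamma)^2\sqrt{\lambda_\beta}}{24}\,|\theta^n-\theta_{\pi^n}| .
\end{equation}

Let $E_n=\frac{5D}{1-\gamma}(1-\alpha(1-\gamma)/2)^n$.
We claim that for all $n$,
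\[
\mathcal L_n\le E_n,\qquad|\theta^n-\theta_{\pi^*}|\le3E_n/\sqrt{\lambda_\beta}.
\]
This holds at $n=0$, because $X_0\le2D/(1-\gamma)$, $Y_0\le3D$ and $|\theta_{\pi^*}|\le D/((1-\gamma)\sqrt{\lambda_\beta})$.
If it holds at $n$, then \eqref{eq:value} and \eqref{eq:inner} give $e_n\le(1-\gamma)^2E_n/6$.
Then $\mathcal L_{n+1}\le E_{n+1}$ by \eqref{eq:lyap}.
Using $E_n\le2E_{n+1}$, we also get
\[
|\theta^{n+1}-\theta_{\pi^*}|\le e_n+\mathcal L_n/\sqrt{\lambda_\beta}\le\tfrac76E_n/\sqrt{\lambda_\beta}\le3E_{n+1}/\sqrt{\lambda_\beta}.
\]
This proves the claim.
The bound on the values now follows from \eqref{eq:value}.
The stability bound follows from $|\theta^n|\le16D/((1-\gamma)\sqrt{\lambda_\beta})$ and $\tau\mathrm K_n\le2(X_n+\|Q^*_\tau\|)\le12D/(1-\gamma)$.
\qed

\subsection{Proof of Corollary \ref{cor:threshold}}\label{app:threshold}
Each inequality below holds once $\lambda_\beta$ is small enough in terms of $\gamma$, $\alpha$ and $\varepsilon$.
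Let $M\le(1-\varepsilon)M_c$.
Since $\kappa\le\lambda_\beta$,
\[
\chi\ge\exp\Big(-\frac{M\kappa}{1-\kappa}\Big)\ge\lambda_\beta^{1/2-\varepsilon/3},\qquad
G\ge\frac{\alpha\gamma^{3/2}}2\lambda_\beta^{-\varepsilon/3}\ge2^{42}\lambda_\beta^{-\varepsilon/4}.
\]
Also $\gamma/\lambda_\beta\ge2^{42}\lambda_\beta^{-\varepsilon/4}$.
So \eqref{eq:hyp} holds with $p=\lambda_\beta^{-\varepsilon/16}\ge2$.
Theorem \ref{thm:lower} and $\lfloor N/2\rfloor\ge2N/5$ give the lower bound in part (1).
Theorem \ref{thm:upper} gives
\[
\log\log\mathcal R\le\frac{5N}4\log\frac{192}{(1-\gamma)\lambda_\beta^2}\le3N\log\frac1{\lambda_\beta}.
\]
In part (2), the hypothesis on $M$ implies \eqref{eq:Mplus} as soon as $\lambda_\beta^{-\varepsilon/2}\ge24/(1-\gamma)^2$.
Theorem \ref{thm:many} then applies.
\qed

\end{document}
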